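# The Limits of the Incremental Oracle Approach: $k$ Options per Element Can Cost a Factor $k$ in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goundan and Schulz showed that greedy guarantees over matroids and their intersections survive when each element is replaced by a family of options, searched by an incremental oracle. We ask whether approximability survives this replacement for every constraint. With $k$ options per element, a $\beta$-approximation algorithm trivially yields a $k\beta$-approximation. We prove that the loss of a factor $k$ is unavoidable in general. For every fixed $k\ge 2$ and $\epsilon>0$, we construct independence systems on $n$ elements with a polynomial-time independence test and a deterministic 2-approximation algorithm for all nondecreasing submodular objectives. Over these systems, approximating winner determination with $k$ submodular bidders within $(1-\epsilon)k$ takes more than $2^{n^{1/8}}$ value queries. If $k$ grows with $n$, the loss becomes $n^{\Omega(1)}$. The systems are built for this purpose, using two further results. First, the welfare function of $k$ submodular bidders can be a factor $(1-\epsilon)k$ away from every submodular function, and is never more than a factor $k$ away. Second, for any fixed rational nondecreasing subadditive function, this distance determines the worst-case loss in transferring submodular algorithms to its direct sums, unless P = NP.

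*Key words:* approximation algorithms; greedy algorithm; incremental oracles; multi-agent gap; submodular functions

## 1. Introduction

In many applications of submodular maximization, selecting an object also involves deciding how to use it. An open bin needs a packing, a keyword needs a set of advertisements, and an item for sale needs a buyer. The constraint restricts the set of selected objects, while the objective depends on the options chosen for them.

Goundan and Schulz (2007) handled such problems through an *incremental oracle*, which finds an option whose marginal value is within a factor $\alpha$ of the best. They obtained the ratio $\alpha+1$ over a matroid and $\alpha M+1$ over an intersection of $M$ matroids. For $\alpha=1$, these are the ratios of Fisher et al. (1978). Under these constraints, therefore, the options cost the greedy algorithm nothing beyond the error of the oracle.

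Submodular maximization algorithms now exist for many other constraints, and new ones continue to appear (Feldman and Ward (2026), Rohwedder and Zenklusen (2026)). One would like a single theorem that carries every such guarantee over to problems with options. We show that no such theorem can improve on the trivial one. Even with an exact oracle and explicitly listed options, the worst-case loss equals the number of options.

### 1.1. Preliminaries

Throughout, *submodular* means normalized, nondecreasing and submodular, and *subadditive* means normalized, nondecreasing and subadditive. For a submodular function $g$, we write $\rho_Z(S)=g(S\cup Z)-g(S)$. If $X\subseteq Z_1\cup\dots\cup Z_p$, then

$$g(X)\le g(S)+\sum_{i=1}^p\rho_{Z_i}(S)\qquad\text{for every }S. \tag{1}$$

An algorithm has *ratio* $\beta$ if the optimal value is always at most $\beta$ times the expected value of its output. A *$\beta$-approximation algorithm* also runs in polynomial time. Unless a representation is specified, functions are accessed through value queries. We write $\mathbb E_u$ for the average over $u\in\{0,1\}^m$.

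For nonnegative numbers $a_1,\dots,a_p$, we will use the inequality

$$\max_i a_i\ \ge\ \sum_i a_i-\sum_{i<i'}\sqrt{a_ia_{i'}}. \tag{2}$$

It holds because each $a_i$ is at most its geometric mean with the largest of the numbers. Apart from linear programming duality and Hoeffding's inequality, our proofs use one outside result.

**LEMMA 1 (Guruswami and Sudan (1999)).** *Let $K$ be a finite field and $d\ge1$. Given $P$ distinct points of $K\times K$, one can list all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dP}$ of the points, deterministically and in time polynomial in $P$ and $|K|$.*

### 1.2. Problem Description and Literature Survey

Let $(T,\mathcal F)$ be an independence system on $n$ *types*. The standard problem, for a submodular function $g$ on $T$, is

$$\max\{g(I):I\in\mathcal F\}. \tag{P}$$

Now give each type $i$ its own set $E_i$ of $k$ *options*, and let $f$ be submodular on $\bigcup_iE_i$. The problem with options is

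$$\max\big\{f(S):\ |S\cap E_i|\le1\text{ for all }i,\ \ \{i:S\cap E_i\neq\emptyset\}\in\mathcal F\big\}. \tag{P$_k$}$$

We compare the approximability of these two problems over the same system $(T,\mathcal F)$.

If $\mathcal F$ is an intersection of $M$ matroids, then so is the feasible family of (P$_k$). The results of Goundan and Schulz (2007) then apply, as does the $e/(e-1)$-approximation of Calinescu et al. (2011) when $M=1$.

The closest work on general constraints is that of Santiago and Shepherd (2018). They considered the case in which the options are agents with separate valuations, and called the loss in approximability the *multi-agent gap*. For maximization, they showed that only a constant factor is lost when the algorithm for (P) is based on the multilinear relaxation. To our knowledge, no superconstant lower bound on this gap was known for maximization.

Bruggmann and Zenklusen (2019) proved a related impossibility result: an oracle for linear optimization does not suffice for approximating (P) well. In our setting, the constraint is fully known and (P) itself is easy to approximate.

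On the structural side, Lehmann et al. (2006) observed that the welfare function of several submodular bidders need not be submodular, although it belongs to the larger class XOS. General XOS functions can be polynomially far from submodular (Badanidiyuru et al. (2012)), but this says nothing about welfare functions in particular. Dobzinski et al. (2021) studied the analogous distance between submodular and gross substitutes valuations.

## 2. Motivation

Our main lower bound holds for the following special case of (P$_k$).

> **CONSTRAINED WINNER DETERMINATION**
>
> *Instance:* An independence system $(T,\mathcal F)$ of items, and $k$ bidders with submodular valuations $v_1,\dots,v_k$ on $T$.
>
> *Task:* Find disjoint sets $S_1,\dots,S_k$ with $\bigcup_jS_j\in\mathcal F$ that maximize $\sum_jv_j(S_j)$.

The following observation gives the benchmark.

**OBSERVATION 1.** *A $\beta$-approximation algorithm for (P) yields a $k\beta$-approximation algorithm for (P$_k$).*

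*Proof.* For each $j$, keep only the $j$th option of every type and solve the resulting instance of (P). Return the best solution found. An optimal solution of (P$_k$) splits into $k$ parts, one feasible for each instance. By subadditivity, some part has at least a $1/k$ fraction of its value. □

There is a natural reason to expect a better reduction. Define the *welfare function*

$$W(I)=\max\Big\{\sum_jv_j(S_j):\ S_1,\dots,S_k\text{ partition }I\Big\}.$$

The task is to maximize $W$ over $\mathcal F$, and the locally greedy algorithm evaluates $W(I)$ within a factor 2. If $W$ were always close to a submodular function, one could hope to give that function to the algorithm for (P).

In Section 3, we show that $W$ can be a factor $(1-\epsilon)k$ away from every submodular function (Theorem 1). In Section 4, we turn any certificate of such a distance into an independence system, and we give an approximation algorithm for (P) over it (Theorem 2).

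Section 5 contains our main result (Theorem 3). For every fixed $k$ and every power of two $\lambda\ge1$, there are systems over which (P) has a $(\lambda+1)$-approximation algorithm, while the ratio $(1-\epsilon)\lambda k$ for $k$ bidders requires more than $2^{n^{1/8}}$ queries. Since $\lambda/(\lambda+1)$ tends to 1, the factor $k$ in Observation 1 cannot be replaced by any smaller number.

In Section 6, we prove an NP-hardness counterpart for direct sums of any fixed rational subadditive function (Theorem 4). We also derive polynomial inapproximability for SEPARABLE ASSIGNMENT with a constraint on the bins.

## 3. The Distance of Welfare Functions from Submodularity

Let $W$ be a subadditive function on a finite set $N$, not identically zero. Its *distance from submodularity* is

$$D(W)=\min\{D:\ W\le g\le D\cdot W\text{ for some submodular }g\}.$$

The choice $g(I)=\sum_{i\in I}W(\{i\})$ shows that $D(W)$ is finite.

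A *test* on $N$ consists of two lists $(A_u)$ and $(B_u)$ of subsets of $N$, indexed by $u\in\{0,1\}^m$ for some $m\geq1$, such that

$$\mathbb E_u\,g(A_u)\le\mathbb E_u\,g(B_u)\qquad\text{for every submodular }g\text{ on }N. \tag{3}$$

**LEMMA 2.** *Every test satisfies $\mathbb E_uW(A_u)\le D(W)\,\mathbb E_uW(B_u)$. If $W$ is rational-valued, some test attains equality with $\mathbb E_uW(B_u)>0$.*

*Proof.* For the first claim, apply (3) to a function $g$ attaining $D(W)$.

The definition of $D(W)$ is a linear program in $D$ and the values of $g$. Its dual maximizes $\sum_Ia_IW(I)$ over $a,b\ge0$, subject to $\sum_Ib_IW(I)=1$ and to $\sum_Ia_Ig(I)\le\sum_Ib_Ig(I)$ for all $g$ in the polyhedral cone of submodular functions. Scale a rational optimal dual solution to integers. List each set $I$ exactly $a_I$ times in the first list and $b_I$ times in the second. Finally, pad both lists with empty sets to a common length $2^m$. □

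**THEOREM 1.** *The welfare function $W$ of any $k$ submodular valuations, not all zero, satisfies $D(W)\le k$.*

*Conversely, let $k\ge2$ and $r\ge4$ be integers, let $0<\epsilon<1$, and let $m\ge400r^2\ln(k/\epsilon)$ be an integer. There are $k$ rational submodular valuations on a set $N$ of $3^m$ elements, and a test indexed by $\{0,1\}^m$, such that*

$$\mathbb E_uW(A_u)\ge(1-\epsilon)k,\qquad W(B_u)\le k^{2/r}\ \text{ for all }u,\qquad W(N)\le k2^m.$$

*In particular, $D(W)\ge(1-\epsilon)k^{1-2/r}$.*

In the construction, the rate at which a bidder values an element depends on which other elements are present. Within $B_u$, all bidders have the same rate for each element, so choosing among bidders gains little. Within a typical $A_u$, the rates differ greatly.

*Proof.* The function $g=\sum_jv_j$ is submodular and satisfies $W\le g\le kW$. This proves the first claim.

*The test.* Let $\Gamma=\{*,0,1\}$ and $N=\Gamma^m$. Put $A(0)=\{*\}$ and $A(1)=\Gamma$, and define

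$$A_u=\prod_{l=1}^mA(u_l),\qquad B_u=\prod_{l=1}^m\{*,u_l\}.$$

Consider two product sets that agree outside coordinate $l$ and have the factors $\{*,0\}$ and $\{*,1\}$ there. Their union has the factor $A(1)$, and their intersection has the factor $A(0)$. Hence replacing the random factor $\{*,u_l\}$ by $A(u_l)$ cannot increase the expectation of a submodular function. Doing this for one coordinate after another proves (3).

*The valuations.* Let $\theta=1-1/r$, and define $\delta$ by $\theta=2^{-\delta}$. Then $0<\delta\le2/r$. Let $\varphi$ be the piecewise linear interpolation of $z^{1-\delta}$ at $z=0,1,2,4,\dots,2^m$. It is nondecreasing and concave, and it satisfies $\varphi(z)\le z^{1-\delta}$ and $\varphi(2^i)=(2\theta)^i$. In particular, $\varphi(\prod_lz_l)=\prod_l\varphi(z_l)$ whenever all $z_l\in\{0,1,2\}$.

Put $\kappa=1+2\theta$. We use two weighted families of subsets of $\Gamma$:

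- $\mathcal C_0$ consists of $\{*\}$, $\{0\}$ and $\{1\}$, with weights $(1+\theta)/\kappa$, $\theta/\kappa$ and $\theta/\kappa$.
- $\mathcal C_1$ consists of $\{*,0\}$ and $\{*,1\}$, each with weight $1/\kappa$.

Choose words $c^1,\dots,c^k\in\{0,1\}^m$ at pairwise Hamming distance at least $m/4$. They can be chosen greedily, since a ball of radius $m/4$ contains at most an $e^{-m/8}<1/k$ fraction of the cube.

A *cell* of bidder $j$ is a product $\tau=\prod_l\tau_l$ with $\tau_l\in\mathcal C_{c^j_l}$. Its weight $w_j(\tau)$ is the product of the weights of its factors. A cell has at most $2^m$ elements. Define

$$v_j(S)=\sum_\tau w_j(\tau)\,\varphi(|S\cap\tau|), \tag{4}$$

where the sum is over the cells of bidder $j$. This function is rational and submodular.

*Rates.* For $x\in I\subseteq N$, let

$$\sigma_j(x,I)=\sum_{\tau\ni x}w_j(\tau)\frac{\varphi(|I\cap\tau|)}{|I\cap\tau|}.$$

Concavity of $\varphi$ gives

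$$v_j(S)\ge\sum_{x\in S}\sigma_j(x,I)\quad\text{for }S\subseteq I,\text{ with equality for }S=I. \tag{5}$$

If $I=\prod_lI_l$ is one of the sets $A_u$ or $B_u$, then $\sigma_j(x,I)$ is a product over the coordinates. The factor for coordinate $l$ is $1/\kappa$ times the following entry.

| $I_l$ | $x_l$ | $c^j_l=0$ | $c^j_l=1$ |
|---|---|---|---|
| $\{*\}$ | $*$ | $1+\theta$ | $2$ |
| $\Gamma$ | $*$ | $1+\theta$ | $2\theta$ |
| $\Gamma$ | $0$ or $1$ | $\theta$ | $\theta$ |
| $\{*,b\}$ | $*$ | $1+\theta$ | $1+\theta$ |
| $\{*,b\}$ | $b$ | $\theta$ | $\theta$ |

For $I=N$, the factors in any one coordinate sum to at most $4/\kappa\le2$. Thus $v_j(N)\le2^m$ and $W(N)\le k2^m$.

*The sets $B_u$.* By the last two rows, $\sigma_j(x,B_u)$ does not depend on $j$, and its sum over $x\in B_u$ is $v_j(B_u)=1$. Let $Z\le 2^m$ be a power of two. The tangent to $z^{1-\delta}$ at $Z/k$ gives

$$\varphi(z)\le\delta k^{\delta-1}\varphi(Z)+(1-\delta)k^\delta\,z\,\frac{\varphi(Z)}{Z}.$$

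Apply this with $Z=|B_u\cap\tau|$ to each cell that meets $B_u$. For every partition $S_1,\dots,S_k$ of $B_u$, we obtain

$$\sum_jv_j(S_j)\le\delta k^{\delta-1}\sum_jv_j(B_u)+(1-\delta)k^\delta\sum_j\sum_{x\in S_j}\sigma_j(x,B_u)=k^\delta\le k^{2/r}.$$

*The sets $A_u$.* On the pairs $(u,x)$ with $x\in A_u$, define $P_j(u,x)=2^{-m}\sigma_j(x,A_u)$. In each coordinate, $(u_l,x_l)$ takes one of the values $(0,*)$, $(1,*)$, $(1,0)$, $(1,1)$. By the first three rows, $P_j$ is a product of probability distributions on these four values. Its $l$th factor is $p_{c^j_l}$, where

$$p_0=\frac1\kappa\Big(\frac{1+\theta}2,\frac{1+\theta}2,\frac\theta2,\frac\theta2\Big),\qquad p_1=\frac1\kappa\Big(1,\theta,\frac\theta2,\frac\theta2\Big).$$

In particular,

$$\mathbb E_u\,v_j(A_u)=1. \tag{6}$$

We have $\sqrt{(1+\theta)/2}\le1-1/(4r)$ and $\kappa\le3$. Keeping only the first of the four squared differences below gives

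$$\sum\sqrt{p_0p_1}=1-\frac12\sum(\sqrt{p_0}-\sqrt{p_1})^2\le1-\frac1{96r^2}.$$

Hence $\sum_{u,x}\sqrt{P_jP_{j'}}\le e^{-m/(384r^2)}\le\epsilon/k$ for $j\neq j'$. Assign each $x\in A_u$ to a bidder with the largest rate for it. By (5) and (2),

$$\mathbb E_uW(A_u)\ge\sum_{u,x}\max_jP_j(u,x)\ge k-\binom k2\frac\epsilon k\ge(1-\epsilon)k.$$

The bound on $D(W)$ now follows from Lemma 2. □

### 3.1. Discussion of the Bound

For fixed $k$, taking $r$ large and $\epsilon$ small shows that the supremum of $D(W)$ over $k$ bidders is exactly $k$. For fixed $r$ and $\epsilon$, the ground set can have size polynomial in $k$. Thus welfare functions can be $|N|^{\Omega(1)}$ away from submodular.

Some welfare functions are much better behaved. In the SET $k$-COVER problem discussed by Goundan and Schulz (2007), let $z_e(I)$ be the number of sensors in $I$ that cover region $e$. Then $g(I)=\sum_e\min\{z_e(I),k\}$ is submodular and at least $W(I)$. A uniformly random partition shows that $g\le\frac e{e-1}W$.

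## 4. The Locally Greedy Algorithm and Coded Independence Systems

We now build an independence system from an arbitrary test. It consists of many copies of $N$, in which the sets $B_u$ can be combined freely, subject to capacities. The sets $A_u$ can be combined only in the patterns given by an error-correcting code. By (3), a submodular function can strongly favor a pattern only if that pattern is much better than average. Such patterns can be found by list decoding.

Fix a test on $N$, and put $q=2^m$. Let $\lambda$, $1/\eta$ and $d$ be powers of two, each at least 1, with

$$d\ge16\lambda q/\eta^4. \tag{7}$$

Let $K$ be the field with $Q=d^2$ elements, and let $\pi:K\to\{0,1\}^m$ be a surjective $\mathbb F_2$-linear map. Put $Y=K^3$ and $T=Y\times N$, so that $n=d^6|N|$. The sets $\{y\}\times N$ are called *blocks*. For $I\subseteq T$, write $I_y=\{x:(y,x)\in I\}$.

*Coded sets.* Let $\mathcal H$ be the set of all $Q^d$ polynomials over $K$ of degree less than $d$. For $h\in\mathcal H$ and $y=(t,a,b)\in Y$, define

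$$h[y]=\pi(a\,h(t)+b),\qquad C_h=\bigcup_{y\in Y}\{y\}\times A_{h[y]}.$$

For fixed $t$ and uniformly random $a,b$, the symbol $h[y]$ is uniform. Moreover, $h[y]$ and $h'[y]$ are independent whenever $h(t)\neq h'(t)$.

*Ordinary sets.* We call the $q|Y|$ sets $\{y\}\times B_u$ *bundles*, and we distinguish them by their indices $(y,u)$. They are divided into classes, and a class of $c\lambda q$ bundles has *capacity* $c$. We use either of two divisions:

- *By index:* For each $u$, the bundles $\{y\}\times B_u$, $y\in Y$, form a class.
- *By groups:* The blocks are split into groups of $\lambda$, and the bundles within each group form a class of capacity 1.

In both cases, the whole blocks form one more class of bundles, with capacity $\eta|Y|$. An *ordinary set* is a union of bundles that respects the capacity of every class.

For $H\subseteq\mathcal H$, let $\mathcal F_H$ consist of all subsets of ordinary sets and all subsets of the sets $C_h$ with $h\in H$.

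**LEMMA 3.** *Given $M\geq0$ and $w:Y\times\{0,1\}^m\to[0,M]$, one can list in polynomial time all $h\in\mathcal H$ such that*

$$\sum_yw(y,h[y])>\sum_y\mathbb E_uw(y,u)+\eta M|Y|. \tag{8}$$

The proof follows the usual decoding of Reed–Solomon codes concatenated with Hadamard codes (see Sudan et al. (2001)). The view of such decoding as listing the exceptional codewords for a weight function is that of Ta-Shma and Zuckerman (2004).

*Proof.* If $M=0$, the list is empty. Otherwise, scale so that $M=1$. For $t,z\in K$, let $s(t,z)$ be the average over $a,b\in K$ of

$$w\big((t,a,b),\pi(az+b)\big)-\mathbb E_uw\big((t,a,b),u\big).$$

Define vectors $e_z$ with entries $e_z(a,b,u)=\mathbf 1[\pi(az+b)=u]-1/q$. They are pairwise orthogonal, by the independence noted above, and $\|e_z\|^2\le Q^2$. The vector $w_t$ with entries $w((t,a,b),u)$ satisfies $\|w_t\|^2\le qQ^2$ and $\langle w_t,e_z\rangle=Q^2s(t,z)$. Bessel's inequality therefore gives $\sum_zs(t,z)^2\le q$ for each $t$.

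It follows that the number $P$ of points $(t,z)$ with $s(t,z)>\eta/2$ is at most $4qQ/\eta^2$. If $h$ satisfies (8), then the average of $s(t,h(t))$ over $t$ exceeds $\eta$. Since $s\le1$, the graph of $h$ contains more than $\eta Q/2$ of these points. By (7), we have $\eta Q/2\ge\sqrt{dP}$. Lemma 1 thus produces a list containing $h$, and we check (8) for each listed member of $\mathcal H$. □

> **LOCALLY GREEDY ALGORITHM WITH DECODING**
>
> **Step 1:** Set $S:=\emptyset$. Process the classes in any order. For a class of capacity $c$, repeat $c$ times: add to $S$ a bundle $Z$ of the class that maximizes $\rho_Z(S)$.
>
> **Step 2:** Set $w(y,u):=\rho_{\{y\}\times A_u}(S)$ and $M:=\max_y\rho_{\{y\}\times N}(S)$.
>
> **Step 3:** List all $h$ satisfying (8), and discard those outside $H$.
>
> **Step 4:** Return the best set among $S$ and the sets $C_h$ for the remaining $h$.

**THEOREM 2.** *For every test, either division, and every $H\subseteq\mathcal H$ whose membership can be checked in polynomial time, this is a deterministic $(\lambda+1)$-approximation algorithm for (P) over $(T,\mathcal F_H)$.*

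*Proof.* The output is feasible. Let $S$ be the set at the end of Step 1. Let $V_p$ be the total gain while class $p$ is processed, and let $c_p$ be the capacity of that class. Then $\sum_pV_p=g(S)$. Each of the $c_p$ gains is at least the final marginal value of any bundle in the class. Hence

$$\rho_Z(S)\le V_p/c_p\qquad\text{for every bundle }Z\text{ of class }p. \tag{9}$$

By (1), every ordinary set has value at most $g(S)+\sum_pV_p=2g(S)$.

Let $V_0$ be the gain from the class of whole blocks. Then (9) gives $\eta M|Y|\le V_0$. For each $y$, the function $I\mapsto\rho_{\{y\}\times I}(S)$ is submodular on $N$. Using (3) and then (9), we obtain

$$\sum_y\mathbb E_uw(y,u)\le\frac1q\sum_{y,u}\rho_{\{y\}\times B_u}(S)\le\frac1q\sum_{p\neq0}c_p\lambda q\,\frac{V_p}{c_p}=\lambda\big(g(S)-V_0\big).$$

The right-hand side of (8) is therefore at most $\lambda g(S)$. If $h\in H$ is not listed in Step 3, then (1) yields

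$$g(C_h)\le g(S)+\sum_yw(y,h[y])\le(\lambda+1)g(S).$$

If $h$ is listed, then $C_h$ is considered in Step 4. Monotonicity of $g$ completes the proof. □

For a function $W$ on $N$, define its *direct sum* by $W^Y(I)=\sum_yW(I_y)$.

**OBSERVATION 2.** *Let $W$ be subadditive. Then $W^Y(C_h)=|Y|\,\mathbb E_uW(A_u)$ for every $h$. Every ordinary set $I$ satisfies*

$$W^Y(I)\le|Y|\big(b/\lambda+\eta W(N)\big),$$

*where $b=\mathbb E_uW(B_u)$ for the division by index, and $b=\max_uW(B_u)$ for the division by groups.*

*Proof.* The first claim holds because $h[y]$ is uniform. For the second, add up the values of the bundles allowed by the capacities. □

### 4.1. Discussion on Running Time and Admissibility

By (7), the quantities $q$, $Q$ and $|Y|$ are all at most $n$. Apart from membership tests for $H$, the running time is thus bounded by a polynomial in $n$ whose degree does not depend on the parameters.

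For the test of Theorem 1, with the division by groups and $H=\mathcal H$, independence of a set $I$ can also be checked in polynomial time. We have $I\subseteq C_h$ exactly when $h[y]_l=1$ for all $(y,x)\in I$ and all $l$ with $x_l\neq*$. This is a system of linear equations over $\mathbb F_2$ in the bits of the coefficients of $h$.

To decide whether $I$ lies in an ordinary set, count the blocks that $I$ meets in each group. Subtract one if $I_y\subseteq B_u$ for one of these blocks $y$ and some $u$. The result is the number of whole blocks needed in that group. These numbers must sum to at most $\eta|Y|$.

## 5. Tight Lower Bounds over Independence Systems

**THEOREM 3.** *Let $k\ge2$ and $r\ge4$ be integers, let $\lambda\ge1$ be a power of two, and let $0<\epsilon<1/3$. There is a sequence of independence systems of unbounded size $n$, the first of size $(k\lambda/\epsilon)^{O(r^2)}$, with the following properties.*

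*(i) Independence can be tested in polynomial time, and (P) has a deterministic $(\lambda+1)$-approximation algorithm.*

*(ii) Every randomized algorithm for CONSTRAINED WINNER DETERMINATION with $k$ bidders that makes at most $2^{n^{1/8}}$ value queries has ratio greater than $(1-3\epsilon)\lambda k^{1-2/r}$. This holds even if a single query evaluates one set for each bidder.*

Ordinary sets will have low welfare by Observation 2. We modify the valuations so that all coded sets but one have low welfare too. The modification adapts the idea of Balcan and Harvey (2018), who lowered the ranks of a family of nearly disjoint sets in a matroid. We first show that the sets $A_u$ overlap little, as measured by the valuations (4).

**LEMMA 4.** *In the construction of Theorem 1, every bidder $j$ satisfies*

$$\sum_\tau w_j(\tau)\Big(\mathbb E_u\sqrt{\varphi(|A_u\cap\tau|)}\Big)^2\le e^{-m/120}.$$

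*Proof.* The left-hand side is a product over the coordinates. Recall that $3/4\le\theta<1$ and $\kappa\le3$. A coordinate with $c^j_l=0$ contributes

$$\frac{1+\theta+\theta/2}{\kappa}=1-\frac\theta{2\kappa}\le\frac78.$$

A coordinate with $c^j_l=1$ contributes

$$\frac{(1+\sqrt{2\theta})^2}{2\kappa}=1-\frac{(\sqrt{2\theta}-1)^2}{2\kappa}\le1-\frac1{120}.\qquad\square$$

*Proof of Theorem 3.* Apply Theorem 1 with $m=\lceil400r^2\ln(k\lambda/\epsilon)\rceil$. Let $\eta$ be the largest power of $1/2$ not exceeding $\epsilon/(\lambda kq)$. For each power of two $d$ satisfying (7), take the system $\mathcal F_{\mathcal H}$ with the division by groups. The smallest such $d$ gives the stated size. Since $|N|\le q^2\le d^2$, we have $n\le d^8$. Part (i) follows from Theorem 2 and Section 4.1.

*Coded sets are nearly additive.* Put $\gamma=1/(k\lambda)$ and $L=2/\gamma$. Fix a bidder $j$, and let $F=v_j^Y/|Y|$. By (6), $F(C_h)=1$ for all $h$. For $S,S'\subseteq T$, define

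$$\omega(S,S')=\frac1{|Y|}\sum_y\sum_\tau w_j(\tau)\sqrt{\varphi(|S_y\cap\tau|)\,\varphi(|S'_y\cap\tau|)}.$$

Distinct polynomials $h,h'\in\mathcal H$ agree on less than a $1/d$ fraction of $K$. If $h(t)=h'(t)$, then the inner sum for $(C_h,C_{h'})$ averages to 1 over the blocks $(t,a,b)$, by (6). Otherwise the two symbols are independent, and Lemma 4 bounds this average. Our choice of $m$ and $d$ therefore gives

$$\omega(C_h,C_{h'})\le\frac1d+e^{-m/120}\le\frac{\gamma^2}4. \tag{10}$$

Applying monotonicity of $\varphi$ and (2) in each cell, we also have, for any sets $X_i\subseteq T$,

$$F\Big(\bigcup_iX_i\Big)\ge\sum_iF(X_i)-\sum_{i<i'}\omega(X_i,X_{i'}). \tag{11}$$

For $J\subseteq\mathcal H$, write $C_J=\bigcup_{h\in J}C_h$, and define

$$\Delta(S,J)=F(S\cup C_J)-(1-\gamma)|J|.$$

By (10) and (11), whenever $|J|\le2L$,

$$\Delta(S,J)\ge\gamma|J|-\frac{\gamma^2}4\binom{|J|}2\ge\frac{\gamma|J|}2. \tag{12}$$

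*The modified valuations.* For $H\subseteq\mathcal H$, give bidder $j$ the valuation

$$G_H(S)=\min\Big\{1,\ \min_{J\subseteq H,\ |J|\le L}\Delta(S,J)\Big\}.$$

This function is nondecreasing. Taking $J=\emptyset$ shows that $G_H\le F$. Together with (12), this gives $G_H(\emptyset)=0$.

To verify submodularity, consider two sets $S$ and $S'$. If either has value 1, the submodular inequality follows from monotonicity and $G_H\le1$. Otherwise, let $J$ and $J'$ attain their values. Since $F$ is submodular and nondecreasing,

$$\Delta(S,J)+\Delta(S',J')\ge\Delta(S\cup S',J\cup J')+\Delta(S\cap S',J\cap J').$$

The last term is at least $G_H(S\cap S')$. The preceding term is at least $G_H(S\cup S')$. This holds by definition if $|J\cup J'|\le L$, and otherwise (12) shows that the term exceeds 1. Thus $G_H$ is submodular.

If $h\in H$, the choice $J=\{h\}$ gives

$$G_H(C_h)\le\gamma. \tag{13}$$

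Now let $h\notin H$ and $S\subseteq C_h$. The function $\omega$ is nondecreasing in each argument. Hence, for $J\subseteq H$ with $|J|\le L$, inequalities (10) and (11) yield

$$\Delta(S,J)\ge F(S)+\gamma|J|-\frac{\gamma^2}4\binom{|J|+1}2\ge F(S).$$

Since $F(S)\le1$, we conclude that

$$G_H(S)=F(S)\qquad\text{for }h\notin H\text{ and }S\subseteq C_h. \tag{14}$$

*Hiding one coded set.* All instances below have the same constraint $\mathcal F_{\mathcal H}$. In the *null instance*, each bidder has its valuation $G_{\mathcal H}$. By (13), coded sets have welfare at most $k\gamma=1/\lambda$. By Observation 2 and Theorem 1, ordinary sets have welfare at most $k^{2/r}/\lambda+\eta kq$. The optimum of the null instance is therefore at most $(1+\epsilon)k^{2/r}/\lambda$.

In *instance $h$*, each bidder has its valuation $G_{\mathcal H\setminus\{h\}}$. By (14), Observation 2 and Theorem 1, the optimum of this instance is at least $(1-\epsilon)k$.

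Fix the random choices of an algorithm and run it on the null instance. Count the evaluation of its output as one more query. At most $k(2^d+1)$ pairs of a bidder and a set are then evaluated. For each pair of value less than 1, mark the at most $L$ polynomials in one minimizing set $J$.

Suppose that $h$ is unmarked. Removing $h$ from $\mathcal H$ cannot decrease a value or raise it above 1, and all chosen minimizers remain available. On instance $h$, the algorithm therefore receives the same answers and returns the same allocation, with the same value.

No allocation has value above $k$. For a uniformly random $h$, the expected value of the output is consequently at most

$$\frac{(1+\epsilon)k^{2/r}}\lambda+k\cdot\frac{kL(2^d+1)}{d^{2d}}\le\frac{(1+2\epsilon)k^{2/r}}\lambda.$$

Here we used $d\ge16(\lambda k/\epsilon)^4$, which implies $k^2L\le d\epsilon/\lambda$, and $d(2^d+1)\le d^{2d}$. After averaging over the algorithm's random choices, the same bound holds for some fixed $h$. Part (ii) follows because $(1-\epsilon)/(1+2\epsilon)>1-3\epsilon$. □

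Two queries of the kind allowed in (ii) implement an exact incremental oracle for any one type. Access to such an oracle therefore changes the query bound by at most a factor 2.

**COROLLARY 1.** *Let $0<\epsilon<1$. Each of the following holds for an infinite family of independence systems with polynomial-time independence tests.*

*(a) For fixed $k\geq2$ and a fixed power of two $\lambda\geq1$, problem (P) has a $(\lambda+1)$-approximation algorithm, but the ratio $(1-\epsilon)\lambda k$ for $k$ bidders requires more than $2^{n^{1/8}}$ value queries.*

*(b) For some $c=c(\epsilon)>0$ and some $k\ge n^c$, problem (P) has a 2-approximation algorithm, but the ratio $k^{1-\epsilon}$ for $k$ bidders requires more than $2^{n^{1/8}}$ value queries.*

*Proof.* For (a), apply Theorem 3 with error $\epsilon/6$ and with $r$ so large that $k^{-2/r}\ge1-\epsilon/2$. For (b), apply it with $\lambda=1$, error $1/6$ and a fixed $r\geq4/\epsilon$. Take the first system of the sequence for each sufficiently large $k$. □

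## 6. Generalized Results for Subadditive Objectives

An algorithm for (P) can be applied to a nonsubmodular objective by substituting a nearby submodular function. The next theorem shows that, for direct sums, no method valid for all constraints has a smaller worst-case loss, unless P = NP.

**THEOREM 4.** *Fix a rational subadditive function $W$ on a finite set $N$, not identically zero.*

*(i) Over any class of independence systems on sets $Y\times N$, a $\beta$-approximation algorithm for (P) yields a $\beta D(W)$-approximation algorithm for maximizing $W^Y$.*

*(ii) For every power of two $\lambda\ge1$ and every $0<\epsilon<1$, there is a class of succinctly described independence systems over which (P) has a $(\lambda+1)$-approximation algorithm, but maximizing $W^Y$ within a factor $(1-\epsilon)\lambda D(W)$ is NP-hard.*

*Proof.* For (i), let $g$ be a rational function attaining $D(W)$, and run the algorithm on the submodular function $g^Y$.

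For (ii), take a test that attains equality in Lemma 2, and put $b=\mathbb E_uW(B_u)$. Fix a power $\eta\le1$ of $1/2$ with $\eta W(N)\le\epsilon b/\lambda$. Given a Boolean formula, let $d$ be the smallest power of two that satisfies (7) and is at least the size of the formula. Let $H$ consist of the polynomials in $\mathcal H$ whose coefficients lie in $\{0,1\}$ and encode a satisfying assignment. The formula describes the system $\mathcal F_H$, with the division by index, on polynomially many types. Theorem 2 supplies the algorithm for (P).

We now apply Observation 2. If the formula is satisfiable, some feasible set has value $|Y|D(W)b$. Otherwise $H=\emptyset$, and every feasible set has value at most $(1+\epsilon)|Y|b/\lambda$. The quotient of these values exceeds $(1-\epsilon)\lambda D(W)$. □

Here, unlike in Theorem 3, independent sets have short certificates but we do not provide an efficient independence test. In return, the objective is completely explicit.

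### 6.1. Applications of the Generalized Result

*Winner determination.* Welfare functions are subadditive, and $W^Y$ is the welfare function of the valuations $v_j^Y$. Theorems 1 and 4 therefore imply the following.

**COROLLARY 2.** *For fixed $k\geq2$ and $0<\epsilon<1$, there is a class of succinctly described independence systems over which (P) has a 2-approximation algorithm, but CONSTRAINED WINNER DETERMINATION with $k$ explicitly given valuations is NP-hard to approximate within $(1-\epsilon)k$.*

*Separable assignment.* Goundan and Schulz (2007) gave an $(\alpha+1)$-approximation algorithm for SEPARABLE ASSIGNMENT with a bound on the number of open bins. We replace this bound by a general constraint.

> **CONSTRAINED SEPARABLE ASSIGNMENT**
>
> *Instance:* An independence system $(T,\mathcal F)$ on $n$ bins, items with nonnegative profits, and an independence system of feasible packings for each bin.
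>
> *Task:* Open a set of bins in $\mathcal F$ and give them disjoint feasible packings of maximum total profit.

**COROLLARY 3.** *There are a constant $c>0$ and a class of succinctly described independence systems over which (P) has a 2-approximation algorithm, but CONSTRAINED SEPARABLE ASSIGNMENT is NP-hard to approximate within $n^c$. This holds even when the maximal packings of every bin are listed explicitly.*

*Proof.* We first approximate the valuations (4) by weighted coverage functions. On $[0,2^m]$, we can write $\varphi(z)=\sum_{i=0}^m\mu_i\min\{z,2^i\}$ with rational $\mu_i\ge0$. Identify the elements of each cell with distinct members of $\mathbb F_{2^m}$. For $a\in\mathbb F_{2^m}$, hash $x$ to the first $i$ bits of $ax$. For uniformly random $a$, two distinct elements collide with probability $2^{-i}$.

Let $R$ be the number of hash values taken by a set of $z\ge1$ elements. By the Cauchy–Schwarz and Jensen inequalities,

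$$\min\{z,2^i\}\ge\mathbb E R\ge\frac{z^2}{z+z(z-1)2^{-i}}\ge\frac12\min\{z,2^i\}.$$

For each bidder $j$, create an item of profit $2^{-m}\mu_iw_j(\tau)$ for every cell $\tau$, index $i$, multiplier $a$ and hash value. An element covers this item if it lies in $\tau$ and has that hash value. The resulting coverage function lies between $v_j/2$ and $v_j$.

Make a separate copy of all items for each block. Each type $(y,x)$ becomes a bin with $k$ listed packings, one for each bidder. The $j$th consists of the items of block $y$ and bidder $j$ that $x$ covers. All subsets of listed packings are feasible. The best profit from a set $I$ of bins then lies between $W^Y(I)/2$ and $W^Y(I)$.

Given a Boolean formula, let $k\geq2$ be its size. Take $r=4$, $\lambda=1$ and $\epsilon=1/8$. Choose $m$, $\eta$ and the smallest $d$ as in the proof of Theorem 3, and define $H$ as in the proof of Theorem 4. Since $m=O(\log k)$, the construction takes time polynomial in $k$, and $n\le k^C$ for an absolute constant $C$. Theorem 2 gives the 2-approximation algorithm for (P).

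By Observation 2, the optimal profit is at least $\frac7{16}k|Y|$ if the formula is satisfiable, and at most $\frac98\sqrt k\,|Y|$ otherwise. The quotient exceeds $\sqrt k/3$, which is at least $n^{1/(3C)}$ for large $k$. □

## 7. Concluding Remarks and Open Questions

Over matroids and their intersections, an exact incremental oracle lets the greedy algorithm handle options at no loss. We have shown that this depends on the structure of the constraint and does not follow from the approximability of (P) alone. Over general independence systems, the worst-case loss is exactly the number of options. It is already attained by bidders with separate valuations, whose welfare function can be correspondingly far from submodular.

Three questions remain open.

- Our bounds are tight in $k$, but their exponent in terms of the size of the ground set is small. With no limit on the number of bidders, how far from submodular can a welfare function on $n$ items be?
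- Our independence systems are built from a code. Does a constraint that arises in applications have an unbounded multi-agent gap?
- When $\beta-1\geq1$ is a power of two, the worst ratio for (P$_k$) over systems with a $\beta$-approximation algorithm for (P) lies between $k(\beta-1)$ and $k\beta$. Can the loss still be proportional to $k$ when (P) has an approximation scheme?

## References

Badanidiyuru, A., S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. 2012. Sketching valuation functions. *Proceedings of the 23rd Annual ACM-SIAM Symposium on Discrete Algorithms*.

Balcan, M.-F., N. J. A. Harvey. 2018. Submodular functions: Learnability, structure, and optimization. *SIAM Journal on Computing* **47** 703–754.

Bruggmann, S., R. Zenklusen. 2019. Submodular maximization through the lens of linear programming. *Mathematics of Operations Research* **44** 1221–1244.

Calinescu, G., C. Chekuri, M. Pál, J. Vondrák. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* **40** 1740–1766.

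Dobzinski, S., U. Feige, M. Feldman. 2021. Are gross substitutes a substitute for submodular valuations? *Proceedings of the 22nd ACM Conference on Economics and Computation*.

Feldman, M., J. Ward. 2026. Submodular maximization over a matroid $k$-intersection: Multiplicative improvement over greedy. arXiv:2602.08473.

Fisher, M. L., G. L. Nemhauser, L. A. Wolsey. 1978. An analysis of approximations for maximizing submodular set functions - II. *Mathematical Programming Study* **8** 73–87.

Goundan, P. R., A. S. Schulz. 2007. Revisiting the greedy approach to submodular set function maximization. Working Paper, Massachusetts Institute of Technology.

Guruswami, V., M. Sudan. 1999. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory* **45** 1757–1767.

Lehmann, B., D. Lehmann, N. Nisan. 2006. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* **55** 270–296.

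Rohwedder, L., R. Zenklusen. 2026. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.

Santiago, R., F. B. Shepherd. 2018. Multi-agent submodular optimization. *Approximation, Randomization, and Combinatorial Optimization (APPROX/RANDOM 2018)*.

Sudan, M., L. Trevisan, S. Vadhan. 2001. Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences* **62** 236–266.

Ta-Shma, A., D. Zuckerman. 2004. Extractor codes. *IEEE Transactions on Information Theory* **50** 3015–3025.
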